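# The Price of Order in High-Dimensional Derivative-Free Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In order-robust optimisation, a learner evaluates each of $n$ tasks once, in an adversarial order, and then recommends one point for their average. We determine the cost of this order at polynomial budgets for two basic high-dimensional problems. For non-negative concave tasks on the simplex of $\mathbb R^D$, the best attainable fraction of the optimum is $(1+o(1))/\log D$. For monotone submodular tasks on $D$ elements, it is $(1+o(1))\log\log D/\log D$. Under stochastic feedback, or for cumulative regret against the same adversary, the attainable fractions are $1$ and $1-1/e$. Small cumulative regret therefore cannot be converted into small simple regret. We also show that $P$ passes over the tasks improve both fractions by a factor of order $P$, and no more, until they become constant.

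## 1 Introduction

A derivative-free optimiser sees its objective only through function values. The objective is often an average over tasks that arrive one at a time and cannot be evaluated after they have left. A lifelong learner, for example, may have to choose one mixture of $D$ base policies, or $k$ of $D$ features, that serves all the tasks it has met. It does not control their order.

Gabillon, Tutunov, Valko and Bou Ammar (2020) formalised this problem as simple regret minimisation with non-stochastic feedback. Their algorithms explore a hierarchical partition of the domain, so their non-stochastic guarantees need budgets exponential in the dimension. They left two broad questions open. What can no order-robust learner achieve? And how does simple regret relate to cumulative regret without stochastic assumptions?

Both questions matter most in high dimension, where optimisation relies on structure such as concavity or submodularity. For these classes, polynomial budgets suffice under stochastic feedback. They also suffice for cumulative regret against an adversary. One might expect the same of order-robust optimisation, where exploration is free and the decision is made in hindsight.

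We show that this expectation is false, and we compute the loss up to a factor $1+o(1)$. Our contributions are:

1. A lower bound that rules out every constant approximation ratio. It holds even with noiseless evaluations, super-polynomial budgets and unlimited computation.
2. ENVELOPE, a polynomial-time learner that matches this bound for both classes, including the leading constant, with one noisy evaluation per task.
3. The optimal trade-off with the number of passes, and an extension to every matroid constraint.

## 2 Problem Formulation and Analysis Tools

An adversary fixes tasks $f_1,\dots,f_n$ on a domain $\mathcal X$. We write

$$f=\frac1n\sum_{t=1}^n f_t,\qquad f^\star=\sup_{x\in\mathcal X}f(x).$$

The tasks are presented in the order $1,\dots,n$, and this is repeated for $P$ *passes*. When $f_t$ is presented, the learner chooses $x\in\mathcal X$ and observes a number in $[0,1]$ with conditional mean $f_t(x)$. At the end it recommends $\hat x\in\mathcal X$. The protocol of Gabillon et al. (2020) is the case $P=1$.

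**Non-stochastic feedback.** The tasks are arbitrary members of one of the following two classes. Each class has a logarithmic size parameter $r$.

- **(C)** $\mathcal X$ is the probability simplex $\Delta\subset\mathbb R^D$, and each $f_t:\Delta\to[0,1]$ is concave. We set $r=\log D$.
- **(S)** $\mathcal X=\{S\subseteq[D]:|S|\le k\}$, and each $f_t:2^{[D]}\to[0,1]$ is monotone and submodular with $f_t(\emptyset)=0$. We set $r=\log(D/k)$.

Algorithms for (C) also apply to any polytope with $D$ given vertices, by working with convex combinations of the vertices.

**Stochastic feedback.** The tasks are drawn independently from a distribution on the class, and the objective is their mean. Both classes are closed under averaging, so this is the special case of identical tasks with noisy observations.

A learner has *ratio* $\alpha$ with *error* $\epsilon$ if $\mathbb E f(\hat x)\ge\alpha f^\star-\epsilon$ for every sequence. We ask for the best ratio for which a polynomial budget makes the error negligible.

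Logarithms are natural unless a base is given. For vectors, $|x|$ is the $\ell_1$ norm, $x\wedge y$ is the coordinatewise minimum, and $x(A)=\sum_{e\in A}x_e$. Every $o(1)$ refers to $r\to\infty$.

### 2.1 Mathematical Tools

Both classes can be linearised on the simplex. Let $\chi=0$ in case (C) and $\chi=1$ in case (S).

**Lemma 1.** *Fix $\gamma\in(0,1/20]$. There is a possibly random map $\mathrm{round}:\Delta\to\mathcal X$, and for each $x\in\mathcal X$ a point $\bar x\in\Delta$ with $\mathrm{KL}(\bar x\,\|\,\mathrm{uniform})\le r$, with the following property. To every task $\varphi$ one can attach a function $F:\Delta\to\mathbb R_+$ and vectors $g(\pi)\in\mathbb R^D_+$, for strictly positive $\pi\in\Delta$, such that for all $x\in\mathcal X$ and $y\in\Delta$:*

- *(a) $\mathbb E\,\varphi(\mathrm{round}(y))\ge(1-\gamma)F(y)$.*
- *(b) $\varphi(x)\le\langle g(\pi),\bar x\rangle+\chi\langle g(\pi),\pi\rangle$.*
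- *(c) $F(y)\ge\langle g(\pi),\pi\rangle/\rho$ whenever $\rho y\ge\pi$.*
- *(d) In case (S), $F(y)\ge\langle g(\pi),y\wedge\pi\rangle$.*
- *(e) One evaluation of $\varphi$ in $\mathcal X$ gives an unbiased estimate of $g(\pi)$ with sup norm at most $b=4D^2/\gamma$.*

The proof is in Appendix B. Property (d) is what separates the two classes.

## 3 ENVELOPE: An Optimal Algorithm for Order-Robust Approximation

An online learner may serve each task with a different iterate, whereas we must serve all tasks with one point. This raises two challenges.

**Challenge I:** How can we prove that hindsight is of little use, when the learner is fully adaptive and never has to commit?

**Challenge II:** How can we certify the value of a point on tasks that left before the point was discovered?

### 3.1 Achievable Ratios

| | (C) concave | (S) submodular |
|---|---|---|
| Stochastic, simple regret (known) | $1$ | $1-1/e$ |
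| Non-stochastic, cumulative regret (known) | $1$ | $1-1/e$ |
| **Non-stochastic, simple regret, one pass** | $(1+o(1))/r$ | $(1+o(1))(\log r)/r$ |
| **Non-stochastic, simple regret, $P$ passes** | $\Theta(\min\{1,P/r\})$ | $\Theta(\min\{1,P(\log r)/r\})$ |

*Table 1: Ratios attainable at polynomial budgets. The last two rows are optimal, in case (S) for $(\log D)^7\le k=o(D)$. In the last row the leading constant is $1$ whenever the ratio tends to zero. For (S) with more than $r^{o(1)}$ passes, the matching algorithm also evaluates sets outside $\mathcal X$.*

The order reverses the comparison between the classes. Concave maximisation has the better ratio under stochastic feedback and the worse ratio in an adversarial order.

Our first theorem answers Challenge I, for learners much stronger than the protocol allows.

**Theorem 1 (Lower bounds).** *Let $n\ge r^2$. Consider a $P$-pass learner that may evaluate the current task adaptively, without noise and as often as it likes, with at most $Q$ evaluations in total. In case (S) it may evaluate arbitrary subsets. Assume $\log(3Q)=D^{o(1)}$ in case (C), and $\log(3Q)\le k/r^5$ in case (S). Then there is a sequence with $f^\star\ge1/2$ on which*

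$$\frac{\mathbb E f(\hat x)}{f^\star}\le\begin{cases}(1+o(1))\,P/r&\text{in case (C)},\\ (1+o(1))\,P(\log r)/r&\text{in case (S), if }P=o(r/\log r),\\ (2+o(1))\,P(\log r)/r&\text{in case (S), for every }P.\end{cases}$$

In particular, in case (C), one-pass simple regret can stay above $1/2-o(1)$ at budgets for which the cumulative regret per round is already $o(1)$.

**Sketch of proof.** We draw a random chain $V_0\supseteq V_1\supseteq\dots\supseteq T$ of sets of coordinates. The $s$-th group of tasks appears to reward all of $V_s$. It secretly penalises the part of $V_{s+1}$ outside $T$. The penalty can only be triggered by a learner that knows $V_{s+1}$, and the group has left by the time $V_{s+1}$ is revealed. Thus $T$ is good for every group, while each layer the learner discovers is good for only one.

A concave task can multiply the mass of a thin layer by a large factor, so the chain can shrink slowly. In the submodular construction, each step shrinks it by a factor of about $r$. This accounts for the factor $\log r$. The proof is in Appendix A.

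### 3.2 Robust Optimisation

ENVELOPE explores with exponentiated gradient. It recommends **each coordinate in proportion to the largest weight that the coordinate had during a pass**. Put $\ell=r/P$, assume $\ell\ge3$ in case (S), and define:

| | $U$ | $H$ | $\psi$ | $\alpha$ |
|---|---|---|---|---|
| (C) | $\sqrt\ell$ | $(1+\gamma)(\ell+U)$ | $U/(1+U)$ | $(1+\sqrt\ell)^{-2}$ |
| (S) | $\ell/\log\ell$ | $\ell+3U$ | $\log\big(U/(2\log U)\big)$ | $\psi/H$ |

In both cases $\psi/H\ge\alpha/(1+\gamma)$.

> **Parameters:** $n,P,\gamma$. Set $J=1+\lceil\log_{1+\gamma}n\rceil$ and $B=3Jb\sqrt{2Pn\log(2JDPn^2)}$.
>
> For $j=0,\dots,J-1$, create a copy with guess $\lambda_j=(1+\gamma)^{-j}$, rate $\eta_j=H/(n\lambda_j)$ and $\hat G^j=0$. Call it *admissible* if $\eta_jB\le\gamma\min\{1,U\}$.
>
> **For** $s=1,\dots,Pn$ ◀ *Exploration* ▶
>
> 1. For every $j$, let $\pi^j_s\in\Delta$ be proportional to $\exp(\eta_j\hat G^j)$.
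> 2. Draw $j$ uniformly. Estimate $g(\pi_s^j)$ for the current task by Lemma 1(e), and add $J$ times the estimate to $\hat G^j$.
>
> A pair $(j,p)$ is *certified* if $j$ is admissible and $\log\sum_e\exp(\eta_j\hat G_e^j)$ increases by at least $U$ during pass $p$.
>
> **Output:** Take a certified pair with the largest $\lambda_j$. Let $\hat m_e$ be the maximum of $\pi^j_{s,e}$ over the rounds $s$ of pass $p$. Return $\mathrm{round}(\hat m/|\hat m|)$. If no pair is certified, return any point.

*Figure 1: The ENVELOPE algorithm.*

**Theorem 2 (Upper bounds for ENVELOPE).** *For every $\gamma\in(0,1/20]$ and every sequence of tasks,*

$$\mathbb E f(\hat x)\ge(1-9\gamma)\,\alpha f^\star-\frac{\mathrm{poly}(D,P,1/\gamma,\log n)}{\sqrt n}.$$

*As $\ell=r/P\to\infty$, we have $\alpha\sim1/\ell$ in case (C) and $\alpha\sim(\log\ell)/\ell$ in case (S).*

Take $\gamma=1/r$. The ratio then matches Theorem 1 up to a factor $1+o(1)$, for $P=o(r)$ in case (C) and for $P=r^{o(1)}$ in case (S). Both ranges include a single pass.

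**Sketch of proof.** If $f^\star\ge\lambda_j$, the log-normaliser of copy $j$ must grow by $U$ in some pass. This growth equals $\eta_j$ times the linearised reward of the iterates. It also bounds the mass $\rho$ of their upper envelope. The recommendation dominates $1/\rho$ times every iterate, so it keeps a fraction $1/\rho$ of that reward. This answers Challenge II for concave tasks.

For submodular tasks, a large $\rho$ is useful in itself. A typical coordinate has climbed by a factor of about $\rho$ from its recommended weight to its peak. During the climb it collected a gradient of about $(\log\rho)/\eta_j$, which Lemma 1(d) turns into value. The proof is in Appendix B.

Since ENVELOPE certifies its own value, it can be combined with any stochastic optimiser.

**Corollary 1 (Best of both worlds).** *Let $P=1$, and let $\mathcal A$ be any learner for stochastic feedback. There is a learner, unaware of the type of feedback, with two guarantees. It satisfies Theorem 2 with an additional error $O(n^{-1/3})$. Under stochastic feedback, its expected value is at least that of $\mathcal A$ with budget $\lfloor n^{2/3}\rfloor$, minus $O(n^{-1/2})$.*

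The first and third rows of Table 1 are therefore attainable simultaneously.

### 3.3 Matroids and Many Passes

Keep the tasks of class (S), but require $\hat x$ to be independent in a given loopless matroid with independence polytope $\mathcal P$. Let $r\in[3,\log D]$ satisfy $e^{-r}\mathbf 1\in\mathcal P$. The choice $r=\log D$ always works, and $r=\log(D/k)$ works for a cardinality constraint. In this section the learner may evaluate arbitrary subsets, as in the usual value-oracle model. It still makes one evaluation per round.

A single learning rate is no longer suitable, because different parts of the matroid may carry values of different scales. Our second algorithm, LEADER, instead maximises a certified lower bound on the value and explores an inflated copy of the maximiser.

For $x\in\mathbb R_+^D$, let $R(x)$ be the random set that contains each $e$ independently with probability $1-\exp(-x_e)$. Put $F_t(x)=\mathbb Ef_t(R(x))$.

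> **Parameters:** $n,P$. Set $\Lambda=r/\log^2r$, $z=0$ and $a=(\Lambda e^{-r}/P)\mathbf 1$. Split the tasks into $I=O(n^{1/3})$ consecutive blocks of at most $\lceil n^{2/3}\rceil$ tasks.
>
> **For** each pass, set $y_0=0$, and **for** $j=1,\dots,I$ ◀ *Exploration* ▶
>
> 1. Set $x_j=a+\Lambda y_{j-1}$.
> 2. Compute the estimate $\hat g_j\ge0$ of Appendix C for $g_j=\frac1n\sum_{t\in\text{block }j}\int_0^1\nabla F_t(z+sx_j)\,ds$.
> 3. Let $y_j$ maximise $W_j(y)=\sum_{i\le j}\langle\hat g_i,y\wedge x_i\rangle$ over $\mathcal P/P$.
>
> At the end of the pass, set $z\leftarrow z+y_I$ and $a\leftarrow(a+\Lambda y_I)/2$.
>
> **Output** the randomised pipage rounding of $(1-\exp(-z_e))_{e\in[D]}$.

*Figure 2: The LEADER algorithm.*

**Theorem 3 (Upper bounds for LEADER).** *For every loopless matroid, every $P\ge1$ and every sequence of tasks,*

$$\mathbb Ef(\hat x)\ge(1-o(1))\,\frac{P}{r/\log r+2P}\,f^\star-\frac{\mathrm{poly}(D,P)}{n^{1/3}}.$$

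This matches Theorem 1 up to a factor $1+o(1)$ for $P=o(r/\log r)$, and up to a constant factor for every $P$.

**Sketch of proof.** The successive maximisations assign a price to each element. The total price of an independent set is at most $P$ times the certified value. Whenever an element collects gradient equal to its price, its exploration weight grows by a factor of about $\Lambda$. There is room for only about $r/\log\Lambda$ such steps. The gradient on the optimal set is therefore controlled by the certified value. The proof is in Appendix C.

## 4 Related Work

**Non-stochastic simple regret.** Abbasi-Yadkori et al. (2018) treat finitely many arms, Gabillon et al. (2020) locally smooth functions, and Maynard-Zhang et al. (2026) linear rewards. In those settings, a fixed sampling design estimates the objective well enough to optimise it. We know of no earlier tight approximation ratio for order-robust concave or submodular maximisation.

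**Stochastic feedback and cumulative regret.** The known rows of Table 1 follow from Flaxman et al. (2005) and from Streeter and Golovin (2008). The latter build on the greedy algorithm of Nemhauser et al. (1978). See Bubeck et al. (2017) and Nikolaou and Terzi (2026) for later work. The estimators in Lemma 1 adapt those of Flaxman et al. and of Streeter and Golovin. Exponentiated gradient is due to Kivinen and Warmuth (1997). Our recommendation rule has the form of Shtarkov's (1987) normalised maximum likelihood.

**Online covering.** Logarithmic losses are familiar when decisions are irrevocable (Awerbuch et al., 1996; Alon et al., 2009). Our bound on the mass of the envelope is in the spirit of those analyses. Their lower bounds rely on irrevocability, whereas Theorem 1 applies to learners that decide at the end. LEADER uses reweighting with a large multiplier, as Assadi et al. (2019) do for the method of Clarkson (1995). Its integrated gradients are related to non-oblivious search (Filmus and Ward, 2014).

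**Rounds of adaptivity.** A parallel algorithm with $P$ rounds can be simulated in $P$ passes. Hence $O(\log D)$ passes give a constant ratio in case (S), by Balkanski and Singer (2018). Parallel lower bounds (Balkanski and Singer, 2018; Li et al., 2020) do not transfer, because our learner adapts within a pass.

Our construction combines three earlier ideas: the hidden low-value sets of Goemans et al. (2009) and Svitkina and Fleischer (2011), the layered instances that go back to Karp et al. (1988), and the splitting of a chain among several functions (Arjevani and Shamir, 2015).

## 5 Discussion and Future Work

In high dimension, recommending one point in hindsight is strictly harder than competing with that point online. A constant ratio needs $\Theta(r)$ passes for concave tasks and $\Theta(r/\log r)$ passes for submodular tasks.

We have not determined the exact ratio when $P$ is of these orders. We have not optimised the polynomials in the error terms, and we do not know whether Theorem 3 holds when only independent sets may be evaluated. Finally, it would be interesting to identify the geometric quantity that replaces $\log D$ on a general convex body.

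## A Proof of the lower bounds (Theorem 1)

**Parameters.** In case (C), put $k=\lceil(\log D)^5\log(3Q)\rceil=D^{o(1)}$ and redefine $r=\log(D/k)=(1-o(1))\log D$. In both cases we now have $r=\log(D/k)$ and $k\ge r^5\log(3Q)$. Set $\delta=1/(r\log r)$ and

$$(w,q)=(r,\,1-1/r)\ \text{ in case (C)},\qquad (w,q)=(1,\,\delta/2)\ \text{ in case (S)}.$$

In both cases $w(1-q)\ge1-\delta/2$. Let

$$L=\left\lfloor\frac{r-\log(2/\delta)}{P\log(1/q)}\right\rfloor\le r^2,\qquad M=PL.$$

We may assume $P\le r$ and $L\ge1$, since otherwise the claimed bounds are trivial.

**The instance.** Let $V_0=[D]$. For $s<M$, form $V_{s+1}$ by keeping each element of $V_s$ independently with probability $q$. Form $T$ by keeping each element of $V_M$ independently with probability $\delta$. Then $\mathbb E|T|=Dq^M\delta\ge2k$, so a Chernoff bound gives $\mathbb P(|T|<k)\le e^{-k/4}$.

Identify sets with their indicator vectors, and put $\mu_x(A)=\sum_{e\in A}\min\{x_e,1/k\}$. Define $\varphi_s(x)=\mu_x(T)$ for $s\ge M$. For $s<M$, define

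$$\varphi_s(x)=\min\big\{\mu_x(V_s),\ \ w\,\mu_x(V_s\setminus V_{s+1})+\delta+\varphi_{s+L}(x)\big\}.\tag{1}$$

For $u=0,\dots,L-1$ in turn, the sequence contains a group of $\lfloor n/L\rfloor$ copies of $\min\{1,\varphi_u\}$. The remaining tasks are zero. Let $c=L\lfloor n/L\rfloor/n\ge1/2$, so that $f\le c$.

Suppose $|T|\ge k$. Every $\varphi_s$ equals $1$ at a $k$-subset of $T$ in case (S), and at the uniform distribution on such a subset in case (C). Hence $f^\star=c$.

**The tasks belong to the class.** In case (C), each map $x\mapsto\mu_x(A)$ is concave and non-negative, and (1) preserves both properties.

In case (S), every $\varphi_s$ is monotone and vanishes at $\emptyset$. Since $w=1$, for $s<M$ we have

$$\mu_x(V_s)-\varphi_s(x)=\big(\mu_x(V_{s+1})-\varphi_{s+L}(x)-\delta\big)_+.$$

We show by downward induction that this function is non-decreasing and supermodular. The term $\mu_x(V_{s+1})-\varphi_{s+L}(x)$ equals $\mu_x(V_{s+1}\setminus T)$ if $s+L\ge M$. Otherwise it equals

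$$\mu_x(V_{s+1}\setminus V_{s+L})+\big[\mu_x(V_{s+L})-\varphi_{s+L}(x)\big].$$

In either case it is non-decreasing and supermodular. Composing with a convex non-decreasing function preserves this pair of properties, which completes the induction. So $\varphi_u$ is monotone and submodular, and so is $\min\{1,\varphi_u\}$.

**Only one layer is revealed at a time.** Call group $u$ of pass $p$ *stage* $s=(p-1)L+u$. Consider an ideal run, with the same random seed and at most $Q$ evaluations. In it, queries of stage $s$ are answered after replacing $\varphi_s(x)$ by $\mu_x(V_s)$ in the recursion for $\varphi_u$. The ideal answers and queries up to the end of stage $s$ depend only on the seed and on $V_0,\dots,V_s$.

Condition on these, and fix an ideal query $x$ of stage $s$. Scale down the restriction of $\mu_x$ to $V_s$ to obtain a measure $\mu'$ of total mass $\min\{1,\mu_x(V_s)\}$. Its atoms are at most $1/k$. The variable $w\mu'(V_s\setminus V_{s+1})$ is a sum of independent terms whose squared ranges sum to at most $w^2/k$. Its mean is at least $\mu'(V_s)-\delta/2$. By Hoeffding's inequality, except with probability $\exp(-k\delta^2/(2w^2))$,

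$$w\,\mu_x(V_s\setminus V_{s+1})+\delta\ge\min\{1,\mu_x(V_s)\}.$$

On this event $\min\{1,\varphi_s(x)\}=\min\{1,\mu_x(V_s)\}$. By (1), the value $\min\{1,\varphi_u\}$ depends on $\varphi_s$ only through $\min\{1,\varphi_s\}$. The ideal answer is therefore the true answer.

A union bound over the ideal queries shows that the two runs coincide except with probability

$$Q\exp\left(-\frac{k}{2r^4\log^2r}\right)\le Q\,(3Q)^{-r/(2\log^2r)}\le\delta,$$

where the last step holds for large $r$.

**The value of the recommendation.** Unroll the second branch of (1). The layers $V_s\setminus V_{s+1}$ are disjoint, and $\mu_x([D])\le1$ for $x\in\mathcal X$. Hence

$$\frac{f(x)}c\le\frac1L\sum_{u<L}\varphi_u(x)\le\frac wL+P\delta+\mu_x(T).$$

The ideal recommendation does not depend on the final thinning, so its expected value of $\mu_x(T)$ is at most $\delta$. For the true run it follows that

$$\mathbb Ef(\hat x)/c\le w/L+(P+2)\delta.$$

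Conditioning on $|T|\ge k$ costs a factor $1+o(1)$. We then fix one instance with $|T|\ge k$ that satisfies the resulting bound.

It remains to evaluate the bound. We have $(P+2)\delta=o(P/r)$. In case (C), $L\sim r^2/P$, so $w/L\sim P/r$. In case (S), $L=\lfloor(1+o(1))\,r/(P\log r)\rfloor$. This gives the second bound directly, and the third because $\lfloor v\rfloor\ge v/2$ for $v\ge1$. ∎

## B Proofs for ENVELOPE

### B.1 Proof of Lemma 1

**Case (C).** Extend $\varphi$ to $\mathbb R_+^D$ by $\bar\varphi(u)=|u|\varphi(u/|u|)$ and $\bar\varphi(0)=0$. This function is non-negative, homogeneous and superadditive. It is therefore concave and non-decreasing.

Let $h=\gamma/D$, let $\xi$ be uniform on $[0,h]^D$, and put $F(u)=\mathbb E\bar\varphi(u+\xi)$. Then $F$ is non-negative, concave and non-decreasing. On the open orthant it is continuously differentiable, with

$$\partial_eF(u)=h^{-1}\,\mathbb E\big[\bar\varphi(u+\xi^{e,+})-\bar\varphi(u+\xi^{e,-})\big].$$

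Here $\xi^{e,+}$ and $\xi^{e,-}$ denote $\xi$ with coordinate $e$ set to $h$ and to $0$. Take $g=\nabla F$, $\bar x=x$ and $\mathrm{round}(y)=(y+\mathbb E\xi)/(1+\gamma/2)$.

- Jensen's inequality gives (a).
- Superadditivity gives $F(\pi+sx)\ge F(\pi)+s\varphi(x)$. Letting $s\downarrow0$ gives (b).
- Concavity gives $0\le F(0)\le F(\pi)-\langle g(\pi),\pi\rangle$. If $\rho y\ge\pi$, then $\rho\ge1$ and $F(y)\ge F(\pi/\rho)\ge F(\pi)/\rho$. This gives (c).
- For (e), draw a uniform coordinate $e$ and a uniform sign $\pm$, and let $u=\pi+\xi^{e,\pm}$. Evaluate at $u/|u|$. The estimate is $\pm2D|u|/h$ times the observation in coordinate $e$, and zero elsewhere. Since $|u|\le2$, its norm is at most $b$.

**Case (S).** Write $\varphi(e\mid S)=\varphi(S\cup\{e\})-\varphi(S)$. Let $\mathrm{round}(y)$ be the set of $k$ independent draws from $y$, and put $F(y)=\mathbb E\varphi(\mathrm{round}(y))$. Then (a) holds.

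Let $a_1,\dots,a_k$ be independent draws from $\pi$, and let $S_i=\{a_1,\dots,a_i\}$. Define

$$g_e(\pi)=\sum_{i=0}^{k-1}\mathbb E\,\varphi(e\mid S_i).$$

By telescoping, $\langle g(\pi),\pi\rangle=F(\pi)$.

Enlarge $x$ to a set $T$ of size $k$, and let $\bar x$ be uniform on $T$. For each $i<k$,

$$\varphi(x)\le\varphi(S_i)+\sum_{e\in T}\varphi(e\mid S_i).$$

Taking expectations and averaging over $i$ gives (b).

For (d), take independent pairs $(a_i,a_i')$ with marginals $\pi$ and $y$ and with $\mathbb P(a_i=a_i'=e)=\min\{\pi_e,y_e\}$. Monotonicity and submodularity give

$$\varphi(\{a_1',\dots,a_k'\})\ge\varphi(\{a_i:a_i=a_i'\})\ge\sum_{i=1}^k\mathbf 1\{a_i=a_i'\}\,\varphi(a_i\mid S_{i-1}).$$

Taking expectations gives (d), which implies (c).

For (e), draw $e$, $i\in\{0,\dots,k-1\}$ and a sign uniformly. Evaluate $S_i\cup\{e\}$ if the sign is positive and $S_i$ otherwise. The estimate is $\pm2Dk$ times the observation in coordinate $e$. ∎

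### B.2 The envelope of a multiplicative path

**Lemma 2.** *Let $Z:[u_0,u_1]\to\mathbb R^D$ be continuous, piecewise linear and non-decreasing in each coordinate. Let $\sigma(u)\in\Delta$ be proportional to $\exp Z(u)$, and let $\Phi=\log\big(\frac1D\sum_e\exp Z_e\big)$. Put*

$$U'=\Phi(u_1)-\Phi(u_0),\qquad m_e=\max_u\sigma_e(u),\qquad\rho=|m|,\qquad y=m/\rho.$$

*Then*

$$\int\langle\sigma,dZ\rangle=U',\qquad\rho\le1+U',\qquad\int\langle y\wedge\sigma,dZ\rangle\ge\log(\rho/2).$$

*Proof.* We have $d\Phi=\langle\sigma,dZ\rangle\ge0$, which gives the first claim. It also gives $d\log\sigma_e=dZ_e-d\Phi\le dZ_e$. Hence $m_e\le\sigma_e(u_0)+\int\sigma_e\,dZ_e$. Summing over $e$ gives the second claim.

For the third, fix $e$ and a time $v$ with $\sigma_e(v)=m_e$. Note that $m_e\ge y_e$, since $\rho\ge1$. Let $v'\le v$ be the last time with $\sigma_e(v')\le y_e$, or $v'=u_0$ if there is none. On $[v',v]$ we have $\sigma_e\ge y_e$. Moreover $\sigma_e(v')\le y_e+\sigma_e(u_0)$. Therefore

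$$\int\min\{y_e,\sigma_e\}\,dZ_e\ge y_e\big(Z_e(v)-Z_e(v')\big)\ge y_e\log\frac{\rho\,y_e}{y_e+\sigma_e(u_0)}.$$

The sum of the right-hand sides is $\log(\rho/2)+\mathrm{KL}\big(y\,\|\,(y+\sigma(u_0))/2\big)\ge\log(\rho/2)$. ∎

### B.3 Proof of Theorem 2

**The good event.** For copy $j$, let $g_s^j$ be the vector $g(\pi_s^j)$ of the task in round $s$. Let $G^j(s)=\sum_{i\le s}g_i^j$, interpolated linearly. Let $\hat G_s^j$ be the estimate after round $s$.

Each coordinate of $\hat G_s^j-G^j(s)$ is a martingale with increments bounded by $2Jb$. Also $\|g_s^j\|_\infty\le b$. By Azuma's inequality and a union bound, with probability at least $1-1/n$,

$$\|\hat G_s^j-G^j(u)\|_\infty\le B\qquad\text{for all }j,s,u\text{ with }|u-s|\le1.$$

We work on this event. Fix an admissible copy and drop the index $j$. Put $\varepsilon=\eta B\le\gamma\min\{1,U\}$, and define $\sigma$ and $\Phi$ from $Z=\eta G$. Then

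$$e^{-2\varepsilon}\sigma(u)\le\pi_s\le e^{2\varepsilon}\sigma(u)\qquad\text{for }u\in[s-1,s].\tag{2}$$

Moreover, $\log\big(\frac1D\sum_e\exp(\eta\hat G_{s,e})\big)$ is within $\varepsilon$ of $\Phi(s)$.

**A certified pair has large value.** Suppose pass $p$ is certified, and apply Lemma 2 on $[(p-1)n,pn]$. Then $U'\ge U-2\varepsilon\ge(1-2\gamma)U$. Put $\hat y=\hat m/|\hat m|$. By (2), $|\hat m|\le e^{2\varepsilon}\rho$ and $\hat y\ge e^{-4\varepsilon}y$.

Let $F_t$ be the function that Lemma 1 attaches to $f_t$. For every round $s$ of the pass, $|\hat m|\hat y\ge\pi_s$. So Lemma 1(c) gives

$$\sum_tF_t(\hat y)\ge\frac1{|\hat m|}\sum_{s\in\text{pass }p}\langle g_s,\pi_s\rangle\ge\frac{e^{-4\varepsilon}}\eta\cdot\frac{U'}\rho.\tag{3}$$

In case (C), $U'/\rho\ge U'/(1+U')\ge(1-2\gamma)\psi$.

In case (S), if $\rho\le U/\log U$, then $U'/\rho\ge(1-2\gamma)\log U\ge(1-2\gamma)\psi$. Otherwise we replace (3) by Lemma 1(d) and the last claim of Lemma 2:

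$$\sum_tF_t(\hat y)\ge\sum_{s\in\text{pass }p}\langle g_s,\hat y\wedge\pi_s\rangle\ge\frac{e^{-4\varepsilon}}\eta\log\frac\rho2\ge\frac{e^{-4\varepsilon}}\eta\,\psi.$$

Recall that $1/(n\eta)=\lambda/H$. In all cases, Lemma 1(a) gives, in expectation over the rounding,

$$\mathbb Ef(\mathrm{round}(\hat y))\ge(1-\gamma)e^{-4\gamma}(1-2\gamma)\frac\psi H\lambda\ge(1-8\gamma)\alpha\lambda.\tag{4}$$

**An admissible copy with $\lambda\le f^\star$ is certified.** Suppose that no pass is certified for this copy. Then $\Phi(Pn)<PU+\varepsilon\le(1+\gamma)PU$.

The Gibbs variational inequality gives $\eta\langle G(Pn),\bar x\rangle\le\Phi(Pn)+r$. By (2), $\eta\sum_s\langle g_s,\pi_s\rangle\le e^{2\varepsilon}\Phi(Pn)$. Sum Lemma 1(b) over all $Pn$ rounds and take the supremum over $x$. This gives

$$\eta Pnf^\star\le r+(1+\chi e^{2\varepsilon})\Phi(Pn)<PH.$$

In case (S) the last step uses $(1+e^{2\gamma})(1+\gamma)\le3$. Hence $f^\star<\lambda$.

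**Conclusion.** Put

$$\lambda_{\min}=\max\left\{\frac1n,\ \frac{HB}{n\gamma\min\{1,U\}}\right\}\le\frac{\mathrm{poly}(D,P,1/\gamma,\log n)}{\sqrt n}.$$

If $f^\star<(1+\gamma)\lambda_{\min}$, the error term makes the theorem trivial. Otherwise some guess lies in $[f^\star/(1+\gamma),f^\star]$. That copy is admissible, and so it is certified. The selected guess is at least as large, and (4) gives a value of at least $(1-9\gamma)\alpha f^\star$. The complement of the good event costs at most $1/n$. ∎

### B.4 Proof of Corollary 1

Run $\mathcal A$ on the first $\lfloor n^{2/3}\rfloor$ tasks, and let $x_{\mathcal A}$ be its recommendation. Let $f'$ be the average of the remaining tasks. In each remaining round, a fair coin decides whether to evaluate $x_{\mathcal A}$ or to give the round to ENVELOPE. We double all estimates, and $b$, so that the estimates remain unbiased.

This gives an estimate $\hat v$ of $f'(x_{\mathcal A})$ with mean absolute error $O(n^{-1/2})$. Let $v$ be the right-hand side of (4) for the selected guess, or $0$ if no pair is certified. Recommend $x_{\mathcal A}$ if $\hat v\ge v$, and the output of ENVELOPE otherwise. On the good event, the expected $f'$-value of the recommendation, given the observations, is at least

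$$\max\{v,f'(x_{\mathcal A})\}-|\hat v-f'(x_{\mathcal A})|.$$

Section B.3 bounds $v$ from below. Finally, $\|f-f'\|_\infty\le n^{-1/3}$ always, and $f'=f$ under stochastic feedback. ∎

## C Proof for LEADER (Theorem 3)

We use two published facts. Let $\mathrm{rk}$ be the rank function of the matroid.

- **Edmonds (1970).** The polytope $\mathcal P/P$ consists of the vectors $u\ge0$ with $u(A)\le\mathrm{rk}(A)/P$ for all $A$. For $c\ge0$, all maximal vectors of $\{u\in\mathcal P/P:u\le c\}$ have the same norm
$$\nu(c)=\min_A\big\{\mathrm{rk}(A)/P+c([D]\setminus A)\big\}.$$
- **Calinescu et al. (2011).** Randomised pipage rounding maps $u\in\mathcal P$ to an independent set without evaluating any function. For every monotone submodular function, the expected value of this set is at least that of the random set containing each $e$ independently with probability $u_e$.

Let $F=\frac1n\sum_tF_t$. The final $z$ lies in $\mathcal P$, and $1-\exp(-z_e)\le z_e$. So the output has expected value at least $F(z)$. Note also that $\Lambda>1$, and that $a\in(\Lambda/P)\mathcal P$ throughout, by induction.

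**Estimates.** We have $\partial_eF_t(x)=\mathbb Ef_t(e\mid R(x))$. This is non-negative and non-increasing in $x$.

In each round of block $j$, draw $e$, $s\in[0,1]$ and a sign uniformly. Evaluate $R(z+sx_j)\cup\{e\}$ if the sign is positive and $R(z+sx_j)$ otherwise. Add $\pm2D/n$ times the observation to coordinate $e$. At the end of the block, clip each coordinate to $[0,\beta]$, where $\beta=\lceil n^{2/3}\rceil/n$. The result is $\hat g_j$.

Before clipping, each coordinate is unbiased with standard deviation $O(Dn^{-2/3})$. Clipping cannot increase the error, since $g_j\in[0,\beta]^D$. Thus

$$\mathcal E=\beta+\sum_{\text{passes}}\sum_j|\hat g_j-g_j|\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E=O(PD^2n^{-1/3}).$$

Below, "err" denotes a quantity bounded by $\mathrm{poly}(D,P)\,\mathcal E$. All subsequent inequalities hold for every realisation of the run.

Steps 1 to 4 concern a single pass. There, $z$ and $a$ denote the values at the start of the pass, $a'=(a+\Lambda y_I)/2$, and $V=W_I(y_I)$.

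**Step 1: $V$ is a certificate.** Fix a task $t$ in block $j$, and let $y'=y_I\wedge x_j$. Since gradients are non-increasing,

$$F_t(z+y_I)-F_t(z)\ge\int_0^1\langle\nabla F_t(z+sy'),y'\rangle\,ds\ge\int_0^1\langle\nabla F_t(z+sx_j),y'\rangle\,ds.$$

Averaging over $t$ gives

$$F(z+y_I)-F(z)\ge V-\mathrm{err}.\tag{5}$$

**Step 2: the value of exploration.** Since $x_j\ge y_{j-1}$,

$$W_j(y_j)\ge W_j(y_{j-1})=W_{j-1}(y_{j-1})+\langle\hat g_j,y_{j-1}\rangle.$$

Hence $\sum_j\langle\hat g_j,y_{j-1}\rangle\le V$. The vector $a/\Lambda$ is feasible and lies below every $x_j$, so $\sum_j\langle\hat g_j,a\rangle\le\Lambda V$. Together these give $\sum_j\langle\hat g_j,x_j\rangle\le2\Lambda V$.

For every set $A$ and every $s\in[0,1]$, monotonicity and submodularity give

$$\mathbb Ef_t(R(z)\cup A)\le F_t(z+x_j)+\sum_{e\in A}\partial_eF_t(z+sx_j).$$

Integrate over $s$ and average over $t$. The terms $F_t(z+x_j)-F_t(z)$ contribute $\sum_j\langle g_j,x_j\rangle$. With $\hat G=\sum_j\hat g_j$, we obtain

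$$\mathbb Ef(R(z)\cup A)-F(z)\le2\Lambda V+\hat G(A)+\mathrm{err}.\tag{6}$$

**Step 3: prices.** Define slopes and prices by

$$v_{j,e}(u)=\sum_{i\le j}\hat g_{i,e}\mathbf 1\{x_{i,e}>u\},\qquad\tau_e=\max_{0\le j\le I}v_{j,e}(y_{j,e}).$$

We claim that

$$\tau(T)\le PV\qquad\text{for every independent set }T.\tag{7}$$

For $\theta>0$, write $\{u\ge0:v_{j,e}(u)>\theta\}=[0,c^\theta_{j,e})$. The vector $c_j^\theta$ is non-decreasing in $j$ and non-increasing in $\theta$, and

$$W_j(y)=\int_0^\infty|y\wedge c_j^\theta|\,d\theta.$$

For fixed $j$, the vectors $c_j^\theta$ form a finite chain. Extending a maximal feasible vector along this chain gives one $y$ with $|y\wedge c_j^\theta|=\nu(c_j^\theta)$ for all $\theta$. Hence the maximiser $y_j$ has this property for almost every $\theta$. In particular $V=\int_0^\infty\nu(c_I^\theta)\,d\theta$.

Fix a $\theta$ at which the property holds for all $j$. Let $A$ be an inclusion-maximal minimiser in the formula for $\nu(c_I^\theta)$. Suppose $\tau_e>\theta$. Then $y_{j,e}<c^\theta_{j,e}$ for some $j$. The vector $u=y_j\wedge c_j^\theta$ is maximal among feasible vectors below $c_j^\theta$. So $e$ belongs to a set $Z$ with $u(Z)=\mathrm{rk}(Z)/P$. Since $u\le c_I^\theta$,

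$$\mathrm{rk}(A\cup Z)-\mathrm{rk}(A)\le\mathrm{rk}(Z)-\mathrm{rk}(A\cap Z)\le P\,u(Z\setminus A)\le P\,c_I^\theta(Z\setminus A).$$

Thus $A\cup Z$ is also a minimiser, and maximality of $A$ gives $e\in A$. Consequently

$$|\{e\in T:\tau_e>\theta\}|\le\mathrm{rk}(A)\le P\,\nu(c_I^\theta).$$

Integrating over $\theta$ proves (7).

**Step 4: prices bound gradients.** Fix $e$ and $u>0$. Consider the *band* of blocks $i$ with $u<x_{i,e}\le\Lambda u$. If the band is not empty, let $j$ be its last block. Then $y_{j-1,e}\le u$. The earlier blocks of the band contribute to $\hat G_e$ at most

$$v_{j-1,e}(u)\le v_{j-1,e}(y_{j-1,e})\le\tau_e.$$

So each band contributes at most $\tau_e+\beta$.

The blocks with $x_{i,e}>y_{I,e}$ contribute $v_{I,e}(y_{I,e})\le\tau_e$. All other blocks satisfy $a_e\le x_{i,e}\le y_{I,e}$. If there are any, they are covered by $1+\lfloor\log_\Lambda(y_{I,e}/a_e)\rfloor\le\log_\Lambda(2a_e'/a_e)$ bands. Therefore

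$$\hat G_e\le(\tau_e+\beta)h_e,\qquad\text{where }h_e=1+\log_\Lambda(2a_e'/a_e)\ge1.\tag{8}$$

**Step 5: summing over passes.** We now index the quantities above by the pass $p$. The weight $a_e$ starts at $\Lambda e^{-r}/P$ and never exceeds $\Lambda/P$. By telescoping,

$$\sum_ph_{p,e}\le\Gamma:=\frac r{\log\Lambda}+P(1+\log_\Lambda2).\tag{9}$$

Let $z$ now be the final vector, and let $T$ be an optimal independent set. For $e\in T$, put

$$w_e=\mathbb Ef\big(e\mid R(z)\cup\{e'\in T:e'<e\}\big).$$

Then $w(T)\ge f^\star-F(z)$. By submodularity, for every $A\subseteq T$ and every pass, $w(A)$ is at most the left-hand side of (6). Apply (6) and (8) with $A=\{e\in T:\tau_{p,e}h_{p,e}<w_e\}$. This gives

$$\sum_{e\in T}\min\{w_e,\tau_{p,e}h_{p,e}\}\ge w(T)-2\Lambda V_p-\mathrm{err}.$$

On the other hand, for non-negative numbers $w,\tau,h$,

$$2\min\{w,\tau h\}\le2\sqrt{w\tau h}\le\frac\Gamma P\,\tau+\frac P\Gamma\,hw.$$

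Sum over $e\in T$ and over the passes, and use (7) and (9):

$$2P\,w(T)-4\Lambda\sum_pV_p\le\Gamma\sum_pV_p+P\,w(T)+\mathrm{err}.$$

By (5), $\sum_pV_p\le F(z)+\mathrm{err}$. Hence $P\big(f^\star-F(z)\big)\le(\Gamma+4\Lambda)F(z)+\mathrm{err}$, that is,

$$F(z)\ge\frac P{\Gamma+4\Lambda+P}\,f^\star-\mathrm{err}.$$

Since $\Lambda=r/\log^2r$, the denominator equals $(1+o(1))(r/\log r+2P)$, uniformly in $P$. Taking expectations completes the proof. ∎
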